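# Optimal Error Floors for Transformed Robust Aggregation in Zero-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-order federated learning, clients report $\nu$ scalars along shared random directions, and the federator aggregates these reports robustly. We determine how the error floor depends on $\nu$. Let a fraction $\varepsilon$ of the clients be Byzantine, and let the covariance of the honest gradients have trace at most $\zeta^2$ and top eigenvalue at most $\lambda$. With at least $\zeta^2/\lambda$ Byzantine clients, the optimal floor is of order $\varepsilon\lambda+\varepsilon\zeta\sqrt{\lambda/\nu}+\varepsilon^2\zeta^2/\nu$. With fewer, we determine it up to a factor $\log(1/\varepsilon)$. In particular, compression can improve robustness: the trimmed mean of one scalar per client can have a smaller worst-case floor than the trimmed mean of the full gradients, by an unbounded factor.

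## 1. Introduction

Federated learning (FL) trains a model on data that stay with the clients (McMahan et al., 2017). In the CyBeR-0 algorithm of Egger et al. (2025), clients report finite differences of their losses along $\nu$ shared random directions. The federator applies a robust rule to these $\nu$-dimensional reports and moves the model within the span of the directions. This step is called *transformed robust aggregation*.

Egger et al. treat the projection as a distortion, which the Johnson–Lindenstrauss lemma keeps small. Yet in their MNIST experiments, the coordinate-wise trimmed mean (CWTM) reaches a worst-case accuracy of 69.9% on projections and only 41.7% on full gradients. We ask: *can projection make a rule more robust, and how much robustness does each additional scalar buy?*

**Byzantine adversaries.** Suppose that $b$ of the $n$ clients, a fraction $\varepsilon=b/n$, send arbitrary messages (Blanchard et al., 2017; Yin et al., 2018). If the honest gradients differ, the squared gradient norm of the honest loss cannot be driven to zero. What remains is the *error floor*. When the covariance of the honest gradients has trace at most $\zeta^2$, the worst-case floor is of order $\varepsilon\zeta^2$ (Karimireddy et al., 2022; Allouah et al., 2023).

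**Data heterogeneity.** That worst case puts all heterogeneity in one direction. If the covariance also has top eigenvalue at most $\lambda$, spectral rules on full gradients lower the floor to the optimal order $\varepsilon\lambda$ (Steinhardt et al., 2018; Allouah et al., 2025). The gain is the effective rank $r=\zeta^2/\lambda$, which can be almost $n$.

**Compressed robust aggregation.** In model dimension $d$, the bounds of Egger et al. contain a robustness term proportional to $d/\nu$. (Their error terms are printed with an extra factor of the learning rate, which cancels when their descent inequality is telescoped.) Rammal et al. (2024) and Gupta et al. (2026) reach the floor $\varepsilon\zeta^2$ under compression by storing $d$-dimensional vectors for every client. Zuo et al. (2026) compute aggregation weights in a sketch of dimension $\Omega(n)$ and apply them to full gradients. Shestakov et al. (2026) combine sketches with a trusted reference gradient. None of these works determines the best floor available from $\nu$ scalars.

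**Our contribution.** We give upper and lower bounds on this floor for all $\nu$. For $r\le b$ they match up to universal constants:

| Number of directions | Order of the optimal floor |
|---|---|
| $\nu\le\varepsilon^2r$ | $\varepsilon^2\zeta^2/\nu$ |
| $\varepsilon^2r\le\nu\le r$ | $\varepsilon\zeta\sqrt{\lambda/\nu}$ |
| $\nu\ge r$ | $\varepsilon\lambda$ |

For $r>b$ the formula changes, and the bounds match up to a factor $O(\log(1/\varepsilon))$. There are three main consequences.

- **Projection improves the trimmed mean.** On full gradients, CWTM has floor $\Omega(\varepsilon\zeta^2)$ at every trimming level. On one random projection, it has floor $O(\varepsilon\zeta^2(r^{-1/2}+\varepsilon))$. The gain requires trimming more than the customary $b$ values per side.
- **Further scalars must be aggregated jointly.** The optimal floor of coordinate-wise rules does not improve with $\nu$. A trimmed mean taken along many directions of the report space does improve.
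- **About $\min\{r,b\}$ scalars replace the full gradient.** This many are necessary to reach $\varepsilon\lambda$, and they suffice up to a logarithm.

## 2. System Model and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive universal constants that may change between lines. The honest set $\mathcal H$ has size $m=n-b$. Throughout, $1\le b\le n/3$.

**Learning objective.** Client $i$ has loss $F_i:\mathbb R^d\to\mathbb R$. The goal is a stationary point of $F_{\mathcal H}=\frac1m\sum_{i\in\mathcal H}F_i$.

**Zero-order update.** We study CyBeR-0 with one local epoch and Gaussian directions, the directions used in its language-model experiments. In epoch $t$, the columns $z_1,\dots,z_\nu$ of $Z_t\in\mathbb R^{d\times\nu}$ are independent standard Gaussian vectors. Honest client $i$ independently draws one mini-batch, with loss $\tilde F_i$ and gradient $g_i=\nabla\tilde F_i(w_t)$, and reports
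$$y_i=\left(\frac{\tilde F_i(w_t+\mu z_j)-\tilde F_i(w_t-\mu z_j)}{2\mu}\right)_{j=1}^{\nu}.$$
For $\mu=0$ this means $y_i=Z_t^\top g_i$. A *rule* is a Borel map $R:(\mathbb R^\nu)^n\to\mathbb R^\nu$. The federator sets
$$w_{t+1}=w_t-\frac\eta\nu Z_tR(y_1,\dots,y_n).\tag{1}$$

**Adversarial model.** The seed of $Z_t$ is released at the start of epoch $t$, so $Z_t$ is independent of the past. The Byzantine clients collude. They know the losses, the rule, $Z_t$ and all honest reports before they answer.

**Robust aggregation.** Fix $\zeta,\lambda>0$ with $r=\zeta^2/\lambda\in[1,n]$. Larger $r$ adds nothing, since the covariance below has rank less than $n$.

**Definition 2.1 (Instance).** An instance is an honest set $\mathcal H$ with vectors $(g_i)_{i\in\mathcal H}$. Their mean $\bar g$ and covariance $\Sigma=\frac1m\sum_{i\in\mathcal H}(g_i-\bar g)(g_i-\bar g)^\top$ must satisfy $\operatorname{tr}\Sigma\le\zeta^2$ and $\|\Sigma\|\le\lambda$.

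**Definition 2.2 (Bias).** Let the honest reports be $Z^\top g_i$. An attack is a measurable map from $Z$ to the Byzantine reports. The bias of a rule is
$$\beta(R)=\sup_{\text{instances, attacks}}\left\|\frac1\nu\mathbb E\big[ZR(y_1,\dots,y_n)\big]-\bar g\right\|.$$
It is infinite if one of these expectations does not exist.

## 3. Overview of the Directional Trimmed Mean

### 3.1 Description of the rule

Let $\mathrm{TM}_k$ be the average of $n$ scalars after the $k$ largest and $k$ smallest are removed. The rule $\mathrm{CWTM}_k$ applies it to each coordinate.

Fix a $\frac12$-net $V$ of the unit sphere of $\mathbb R^\nu$ with $V=-V$ and $|V|\le2\cdot5^\nu$ (Vershynin, 2018).

**Definition 3.1 (Directional trimmed mean).** $\mathrm{DTM}_k(y_1,\dots,y_n)$ is the lexicographically smallest minimizer over $a\in\mathbb R^\nu$ of
$$\max_{v\in V}\big|\langle a,v\rangle-\mathrm{TM}_k(\langle y_1,v\rangle,\dots,\langle y_n,v\rangle)\big|.$$

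This is a linear program whose size does not depend on $d$. For $\nu=1$ it returns $\mathrm{TM}_k$. Fitting a vector to one-dimensional robust estimates is a standard construction (Diakonikolas and Kane, 2019; Lugosi and Mendelson, 2021). What is new here is its analysis on projections of arbitrary fixed vectors, and its optimality.

### 3.2 Choice of trimming level

For $b\le k\le n/3$, we will bound the squared bias of $\mathrm{DTM}_k$ by a constant times
$$B_k(\nu)=\frac\lambda n\left(k+\frac{b^2}\nu\min\Big\{\frac rk,\ \log\Big(e+\frac rk\Big)\Big\}\right).\tag{2}$$
The first term is the cost of discarding honest reports. The second is the influence left to the attackers. We balance them with
$$J=\min\big\{b^2/\nu,\ b\sqrt{r/\nu}\big\},\qquad k^\star=\min\big\{\lfloor n/3\rfloor,\ \lceil\max\{b,J\}\rceil\big\}.$$

### 3.3 Why projection helps

In a fixed coordinate, the honest values may be skewed, and trimming then removes signal. Along a random direction, the centered honest values have a symmetric joint law. Trimming them causes a zero-mean error whose size is governed by $\lambda$ rather than $\zeta^2$. This makes heavier trimming affordable.

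The intuition has two precedents. Typical projections of high-dimensional data look Gaussian (Diaconis and Freedman, 1984), and Gaussian means can be estimated with squared error of order $\varepsilon^2$ under contamination (Chen et al., 2018). Averaging a median over directions also appears in the projection median of Durocher and Kirkpatrick (2009).

## 4. Convergence Analysis

**Challenges and novelty.** The projected reports are dependent, and the attack depends on the projection. For the upper bound, we enclose all attacks between two Lipschitz functions of the direction.

The lower bound is harder. Zero-mean errors average out during training, so a bound on mean squared error does not give a floor. Two-point arguments that succeed with constant probability also fail, since a rule could compensate on the remaining event. We instead place a function of small sensitivity between the extreme outputs that an attacker can force, and differentiate its expectation. This smoothing is in the spirit of inverse-sensitivity constructions in differential privacy (Asi and Duchi, 2020).

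**Assumption 4.1 (Lipschitz gradient).** Every honest mini-batch loss has an $L$-Lipschitz gradient, and $F_{\mathcal H}\ge F^\star>-\infty$.

**Assumption 4.2 (Bounded dispersion).** At every $w$, the honest mini-batch gradients are independent and unbiased, with variance at most $\sigma^2$. Their empirical covariance satisfies $\mathbb E\operatorname{tr}\Sigma\le\zeta^2$ and $\mathbb E\|\Sigma\|\le\lambda$.

Thus $\zeta$ and $\lambda$ include the sampling noise. Define
$$\Phi_\nu=\varepsilon\lambda\left(1+\min\Big\{\frac b\nu,\sqrt{\frac r\nu}\Big\}+\frac{\varepsilon r}\nu\right),\qquad \Psi_\nu=\varepsilon\lambda+\varepsilon\zeta\sqrt{\frac\lambda\nu}+\frac{\varepsilon^2\zeta^2}\nu,$$
and $\ell=\log\big(e+r/\max\{b,b^2/\nu\}\big)$. All proofs are in Appendix A.

**Theorem 4.3 (Optimal bias).**

(a) $\beta(\mathrm{DTM}_{k^\star})^2\le CB_{k^\star}(\nu)$, and $B_{k^\star}(\nu)\le5\min\{\ell\Phi_\nu,\Psi_\nu\}$.

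(b) If $d\ge n$, every rule satisfies $\beta(R)^2\ge c\Phi_\nu$.

We have $\ell<2$ whenever $r\le\max\{b,b^2/\nu\}$, and $\ell\le\log(e+1/\varepsilon)$ always. For $r\le b$, the quantities $\Phi_\nu$ and $\Psi_\nu$ have the same order, which gives the table in Section 1. The lower bound covers every rule, including those that know $\zeta$ and $\lambda$.

**Corollary 4.4 (Number of directions).** If $\nu\ge\min\{r,\,b\log(e+r/b)\}$, then $\beta(\mathrm{DTM}_b)^2\le C\varepsilon\lambda$. Conversely, if $d\ge n$ and some rule has $\beta(R)^2\le K\varepsilon\lambda$ with $K\ge1$, then $\nu\ge c\min\{r,b\}/K^2$.

**Proposition 4.5 (Coordinate-wise rules).**

(a) Let $b\le k<n/2$, $r\le m-1$ and $d\ge\binom mk$. On some instance and attack, $\mathrm{CWTM}_k$ applied to the full gradients has squared error at least $\varepsilon\zeta^2$.

(b) For every $\nu$, transformed CWTM with the level $k^\star$ computed for one direction has $\beta^2\le C\varepsilon\zeta^2(r^{-1/2}+\varepsilon)$.

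(c) For $d\ge n$ and every $\nu$, every coordinate-wise rule has $\beta^2\ge c\Phi_1$. At the customary level $k=b$, we have $\beta(\mathrm{CWTM}_b)^2\ge c\varepsilon\lambda\min\{b,r\}$.

Parts (a) and (b) differ by a factor of order $\min\{\sqrt r,1/\varepsilon\}$. The last two theorems identify the squared bias with the floor of the algorithm.

**Theorem 4.6 (Non-convex losses).** Suppose Assumptions 4.1 and 4.2 hold, $b\le k\le n/3$, and $\eta\le\nu/(4L(d+\nu+1))$. Run (1) with $\mathrm{DTM}_k$ and put $B=B_k(\nu)$, or with $\mathrm{CWTM}_k$ and put $B=B_k(1)$. Under every attack,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_{\mathcal H}(w_t)\|^2\le\frac{2(F_{\mathcal H}(w_1)-F^\star)}{\eta T}+\frac{2L\eta(d+\nu+1)\sigma^2}{\nu m}+CL^2\mu^2d^2+CB.$$

A rule is *translation-equivariant* if adding a vector to all reports adds that vector to the output. CWTM, Krum, their compositions with nearest neighbor mixing, and DTM all have this property.

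**Theorem 4.7 (Converse).** Let $d\ge n$ and let $R$ be translation-equivariant. There are an attack and quadratic losses, satisfying Assumptions 4.1 and 4.2 with $\sigma=0$, for which
$$\liminf_{t\to\infty}\mathbb E\|\nabla F_{\mathcal H}(w_t)\|^2\ge c\Phi_\nu.$$
This holds for every $\mu\ge0$ and all deterministic learning rates $\eta_t\in(0,1/L]$ with $\sum_t\eta_t=\infty$.

## 5. Conclusion

We determined the error floor of transformed robust aggregation as a function of the number of directions. The projection symmetrizes honest disagreement, and heavier trimming exploits this.

The factor $\ell$ remains open. The cost of DTM is exponential in $\nu$, and its best trimming level depends on $r$. The lower bound concerns rules that see only the current reports, as in CyBeR-0, and does not cover a federator that keeps client histories. We have not optimized constants or run experiments, and we do not claim to explain the MNIST figures that prompted the question.

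## A. Proofs

We use three standard facts.

1. If $f$ is $\Lambda$-Lipschitz with $\Lambda>0$ and $z$ is standard Gaussian, then $\mathbb P(f(z)>\mathbb Ef(z)+\Lambda\tau)\le e^{-\tau^2/2}$ for $\tau\ge0$ (Boucheron et al., 2013).
2. A $d\times\nu$ standard Gaussian matrix satisfies $(\mathbb E\|Z\|^4)^{1/2}\le C(d+\nu)$ (Vershynin, 2018).
3. The supremum of a Borel function over one of its Euclidean arguments is universally measurable. For every $\tau>0$, some universally measurable selection attains at least $\min\{\sup-\tau,1/\tau\}$ (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50).

Note also that
$$\frac{n\Phi_\nu}\lambda=b+J+\frac{b^2r}{n\nu}.\tag{3}$$

### A.1 Proof of Theorem 4.3(a)

Fix an instance and $b\le k\le n/3$. Put $x_i=g_i-\bar g$ and $q=n-2k\ge n/3$. For $z\in\mathbb R^d$, let $t_1(z)\le\dots\le t_m(z)$ be the sorted values of $\langle x_i,z\rangle$. Since $n-k\le m$, we may define
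$$U(z)=\frac1q\sum_{j=k+1}^{n-k}t_j(z).$$
We first state two lemmas. Neither uses the restriction $r\in[1,n]$.

**Lemma A.1.**

(i) The $k$-trimmed mean of the numbers $\langle x_i,z\rangle$, together with any $b$ further numbers, lies in $[-U(-z),U(z)]$.

(ii) $U$ is $\Lambda$-Lipschitz with $\Lambda^2=6k\lambda/n$.

(iii) For standard Gaussian $z$, the mean $A=\mathbb EU(z)$ is nonnegative and satisfies
$$A^2\le81\frac{\lambda b^2}n\min\Big\{\frac rk,\ \log\Big(e+\frac rk\Big)\Big\}.$$

**Lemma A.2.** Let $\xi=R(y_1,\dots,y_n)-Z^\top\bar g$, with $R$ and $B$ as in Theorem 4.6. If $\mu>0$, suppose Assumption 4.1 holds. Conditionally on the mini-batches, and under every attack,
$$(\mathbb E\|\xi\|^4)^{1/2}\le C\nu\,(B+L^2\mu^2d^2).$$

*Proof of Theorem 4.3(a).* Take $\mu=0$. Since $\mathbb EZZ^\top=\nu I$, the bias vector is $\mathbb E[Z\xi]/\nu$. For a unit vector $u$, Cauchy–Schwarz gives
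$$\frac1\nu\mathbb E\langle Z^\top u,\xi\rangle\le\Big(\frac{\mathbb E\|\xi\|^2}\nu\Big)^{1/2}.$$
Hence Lemma A.2 yields
$$\beta(\mathrm{DTM}_k)^2\le CB_k(\nu),\qquad\beta(\mathrm{CWTM}_k)^2\le CB_k(1).\tag{4}$$

It remains to evaluate (2) at $k^\star$. We have $b\le k^\star\le2(b+J)$. The second term in the parentheses of (2) is bounded as follows.

- If $k^\star<J$, then $k^\star=\lfloor n/3\rfloor\ge n/5$, and the term is at most $5b^2r/(n\nu)$.
- If $k^\star\ge J=b\sqrt{r/\nu}$, the term is at most $J^2/k^\star\le J$.
- If $k^\star\ge J=b^2/\nu$, the term is at most $J\ell$. Here $x=\sqrt{r\nu}/b\ge1$ and $\ell\le\log(e+x^2)\le2x$, so also $J\ell\le2b\sqrt{r/\nu}$.

Together with (3), these cases give both bounds on $B_{k^\star}(\nu)$. ∎

*Proof of Lemma A.1.* (i) Adding numbers to a list cannot increase its $j$-th smallest element. This gives the upper bound, and changing signs gives the lower bound.

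(ii) $U$ is continuous and piecewise linear. The gradient of each piece is the average of the $x_i$ over a set $S\subseteq\mathcal H$ of size $q$. For a unit vector $u$, using $\sum_ix_i=0$,
$$\frac1q\sum_{i\in S}\langle x_i,u\rangle=\sum_{i\in\mathcal H}\Big(\frac{\mathbf 1_S(i)}q-\frac1m\Big)\langle x_i,u\rangle\le\Big(\frac1q-\frac1m\Big)^{1/2}(m\lambda)^{1/2}.$$
The square of the right side is $\lambda(2k-b)/q\le6k\lambda/n$.

(iii) Let $T_k(z)$ be the sum of the $k$ largest $t_j(z)$. Since $t_j(-z)=-t_{m+1-j}(z)$,
$$0\le U(z)+U(-z)=\frac1q\left(\sum_{j=m-k+1}^{m-k+b}t_j(z)-\sum_{j=k-b+1}^{k}t_j(z)\right)\le\frac b{kq}\big(T_k(z)+T_k(-z)\big).$$
The last step holds because the first sum contains the $b$ smallest of the top $k$ values, and the second contains the $b$ largest of the bottom $k$. Thus $0\le A\le\frac{3b}{kn}\mathbb ET_k$.

Cauchy–Schwarz gives $\mathbb ET_k\le\sqrt{kn\zeta^2}$, so $A^2\le9\lambda b^2r/(kn)$.

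For the other bound, put $\rho^2=n\lambda$. Then $\|x_i\|\le\rho$ and $\sum_i\|x_i\|^2\le r\rho^2$. For $\tau\ge\rho$ and $x_i\ne0$,
$$\mathbb E(\langle x_i,z\rangle-\tau)_+\le\int_\tau^\infty e^{-s^2/(2\|x_i\|^2)}\,ds\le\frac{\|x_i\|^2}\rho e^{-\tau^2/(2\rho^2)}.$$
Use $T_k\le k\tau+\sum_i(\langle x_i,z\rangle-\tau)_+$ with $\tau=\rho\sqrt{2\log(e+r/k)}$. This gives
$$\mathbb ET_k\le k(\tau+\rho)\le3k\rho\sqrt{\log(e+r/k)},$$
and the claim follows. ∎

*Proof of Lemma A.2.* By smoothness, every honest report satisfies $\|y_i-Z^\top g_i\|\le\Delta$, where $\Delta^2=\frac14L^2\mu^2\sum_j\|z_j\|^4$. Hence $(\mathbb E\Delta^4)^{1/2}\le C\nu L^2\mu^2d^2$.

Let $M=\max_{v\in V}U(Zv)$, which is nonnegative because $V=-V$. The trimmed mean is translation-equivariant and $1$-Lipschitz in the maximum norm. By Lemma A.1(i), the point $a=Z^\top\bar g$ therefore has objective value at most $M+\Delta$ in Definition 3.1. So does the minimizer. Thus $|\langle\xi,v\rangle|\le2(M+\Delta)$ for all $v\in V$, and the net property gives
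$$\|\xi\|\le4(M+\Delta).$$
This holds pointwise, whatever the attack.

Each $Zv$ is standard Gaussian. By Lemma A.1(ii) and a union bound,
$$\mathbb P(M>A+\Lambda\tau)\le2\cdot5^\nu e^{-\tau^2/2}.$$
Integrating, $(\mathbb EM^4)^{1/2}\le C(A^2+\nu\Lambda^2)\le C\nu B_k(\nu)$. This proves the claim for DTM. For CWTM, apply the case $\nu=1$ to each coordinate and use Minkowski's inequality. ∎

### A.2 Proof of Theorem 4.3(b)

Suppose $\beta=\beta(R)<\infty$. Averaging $R$ over all permutations of its arguments does not increase $\beta$, because relabeling clients preserves instances and attacks. We may therefore assume that $R$ depends only on the multiset of reports.

For $1\le p\le m$, take orthonormal vectors $u_0,\dots,u_p$. Given $\rho>0$ and $\delta\ge0$, define the configuration
$$\mathcal I_\delta:\qquad g_j=\rho u_j+\delta u_0\quad(1\le j\le p),\qquad g_j=0\quad\text{for the other honest clients}.$$

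**Lemma A.3.** Let $b\ge2$ and $\delta_0>0$. If $\mathcal I_\delta$ is an instance for all $0\le\delta\le\sqrt2\,\delta_0$, then
$$\beta\ge\min\Big\{\frac{p\delta_0}{4m},\ \frac{\rho b}{8m\sqrt\nu}\Big\}.$$

*Proof of Theorem 4.3(b).* We bound the three terms of (3) separately.

*The term $b$.* This is the usual two-point argument (cf. Karimireddy et al., 2022). Let $g=\sqrt{\lambda m/b}\,u_0$. In one instance, all honest gradients vanish and the attackers report $Z^\top g$. In another, $b$ honest gradients equal $g$, the rest vanish, and the attackers report zero. The multisets of reports coincide, while the honest means differ by $\sqrt{\lambda b/m}$. Hence $\beta^2\ge\varepsilon\lambda/4$. If $b=1$, the other two terms of (3) are at most $1$, so assume $b\ge2$.

*The term $b^2r/(n\nu)$.* Take $p=m$ and $\rho^2=2\zeta^2/3$. The covariance of $\mathcal I_\delta$ does not depend on $\delta$. Its trace is at most $\rho^2$, and its norm is at most $\rho^2/m\le\zeta^2/n\le\lambda$. Letting $\delta_0\to\infty$ in Lemma A.3 gives $\beta^2\ge\varepsilon^2\zeta^2/(96\nu)$.

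*The term $J$.* If $J<1$, then $J\le b$. If $J>m$, then $J\le J^2/m\le3b^2r/(2n\nu)$. Both cases are already covered. Otherwise take $p=\lceil J\rceil\le\min\{m,2J\}$ and
$$\rho^2=\frac{\lambda m}2\min\Big\{1,\frac rp\Big\},\qquad\delta_0^2=\frac{\lambda m}{4p}.\tag{5}$$
For $\delta\le\sqrt2\,\delta_0$,
$$\Sigma\preceq\frac1m\sum_{j=1}^pg_jg_j^\top\preceq\frac2m\Big(\rho^2\sum_{j=1}^pu_ju_j^\top+p\delta^2u_0u_0^\top\Big)\preceq\lambda I,$$
and $\operatorname{tr}\Sigma\le p(\rho^2+\delta^2)/m\le(\zeta^2+\lambda)/2\le\zeta^2$. So Lemma A.3 applies and gives
$$\beta^2\ge\frac\lambda{128n}\min\Big\{2p,\ \frac{b^2}\nu,\ \frac{b^2r}{\nu p}\Big\}\ge\frac{\lambda J}{256n}.\qquad∎$$

*Proof of Lemma A.3.* Put $s=Z^\top u_0$, $\chi=\|s\|$, $v=s/\chi$ and $\gamma_j=Z^\top u_j$. The vectors $s,\gamma_1,\dots,\gamma_p$ are independent standard Gaussians. Under $\mathcal I_\delta$, the honest reports consist of $m-p$ zeros and
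$$Y=(Y_1,\dots,Y_p),\qquad Y_j=\rho\gamma_j+\delta s.$$
Write $\mathbb E_\delta$ for expectation under $\mathcal I_\delta$. Below, "almost everywhere" refers to the uniform measure in $v$ times Lebesgue measure in $Y$. The law of $(v,Y)$ is absolutely continuous with respect to this measure for every $\delta$.

**Step 1: The attacker's range is short on average.** Let $h^+(v,Y)$ and $h^-(v,Y)$ be the supremum and infimum of $\langle v,R\rangle$ over all Byzantine reports. Put $W=h^+-h^-$.

We have $\langle u_0,ZR\rangle=\chi\langle v,R\rangle$ and $\langle u_0,\bar g\rangle=p\delta/m$. By Fact 3, measurable attacks approach $h^+$ and $h^-$. The all-zero attack gives an integrable function between $\chi h^-$ and $\chi h^+$, so monotone convergence applies. For $0\le\delta\le\sqrt2\,\delta_0$, the definition of $\beta$ yields
$$\frac{p\delta}m-\beta\le\frac{\mathbb E_\delta[\chi h^-]}\nu\le\frac{\mathbb E_\delta[\chi h^+]}\nu\le\frac{p\delta}m+\beta.\tag{6}$$
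In particular, $\chi h^\pm$ are integrable and $\mathbb E_\delta[\chi W]\le2\nu\beta$.

**Step 2: Nearby inputs have overlapping ranges.** If $Y$ and $Y'$ differ in at most $b$ entries, then
$$h^-(v,Y')\le h^+(v,Y).\tag{7}$$
Indeed, the attackers can complete each tuple with the differing entries of the other, padded with zeros. The two resulting multisets are equal.

**Step 3: A function of small sensitivity.** Fix $N>0$ and let $f^\pm$ be $h^\pm$ clipped to $[-N,N]$. Then (7) holds for $f^\pm$, and $f^+-f^-\le W$.

For $I\subseteq\{1,\dots,p\}$, let $S_I(v,Y)$ be the essential supremum of $f^-$ over the entries indexed by $I$, with $S_\emptyset=f^-$. By Fubini's theorem, these functions are measurable, and $S_I\le S_{I'}$ almost everywhere when $I\subseteq I'$. By (7), $S_I\le f^+$ when $|I|\le b$. Define
$$H_j=\max_{|I|\le j}S_I\quad(0\le j\le b),\qquad H_j^{(i)}=\max_{|I|\le j,\ i\in I}S_I\quad(1\le j\le b).$$
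The function $H_j^{(i)}$ does not depend on $Y_i$. Almost everywhere,
$$f^-\le H_{j-1}\le H_j^{(i)}\le H_j\le f^+.$$
Now set
$$H=\frac1{b-1}\sum_{j=1}^{b-1}H_j,\qquad Q_i=\frac1{b-1}\sum_{j=1}^{b-1}H_j^{(i)},\qquad D_i=\frac{H_b^{(i)}-H_1^{(i)}}{b-1}.$$
Neither $Q_i$ nor $D_i$ depends on $Y_i$. Summing $H_j^{(i)}\le H_j\le H_{j+1}^{(i)}$ over $j$ gives, almost everywhere,
$$f^-\le H\le f^+,\qquad0\le H-Q_i\le D_i\le\frac W{b-1}.\tag{8}$$

**Step 4: Differentiation.** Let $G(\delta)=\mathbb E_\delta[\chi H]$. Given $s$, the $Y_i$ are independent with law $\mathcal N(\delta s,\rho^2I)$. Since $H$ is bounded, we may differentiate their density to obtain
$$G'(\delta)=\frac1\rho\sum_{i=1}^p\mathbb E_\delta\big[\chi^2H\langle v,\gamma_i\rangle\big].$$
Condition on $s$ and on all $Y_j$ with $j\ne i$. Then $Q_i$ and $D_i$ are constants, and $\langle v,\gamma_i\rangle$ is standard normal. By (8), the conditional mean of $H\langle v,\gamma_i\rangle$ is at most $D_i/\sqrt{2\pi}$. Since $b-1\ge b/2$,
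$$G'(\delta)\le\frac p{\rho b}\mathbb E_\delta[\chi^2W].\tag{9}$$

**Step 5: Removing one factor of $\chi$.** Fix $\delta\le\delta_0$ and write $\omega(s)=\mathbb E_\delta[W\mid s]$. Let $a=(1-\frac1{2\nu})^{-1/2}\le\sqrt2$. Scaling $s$ does not change $v$, so $\mathbb E_{a\delta}[W\mid s]=\omega(as)$. A Gaussian change of variables gives
$$\mathbb E_{a\delta}[\chi W]=a^{-\nu-1}\,\mathbb E\big[\chi\,\omega(s)\,e^{\chi^2/(4\nu)}\big]\ge\frac1{2\sqrt\nu}\mathbb E_\delta[\chi^2W].$$
Here we used $a^{-\nu-1}\ge(1-\frac1{2\nu})^\nu\ge\frac12$ and $e^{x^2/4}\ge x$. Applying Step 1 at $a\delta$, we get $\mathbb E_\delta[\chi^2W]\le4\nu^{3/2}\beta$.

**Step 6: Conclusion.** Integrating (9) and using (8),
$$\mathbb E_{\delta_0}[\chi f^-]-\mathbb E_0[\chi f^+]\le G(\delta_0)-G(0)\le\frac{4p\delta_0\nu^{3/2}\beta}{\rho b}.$$
Let $N\to\infty$ by dominated convergence and apply (6). This gives
$$\frac{p\delta_0}m\le2\beta+\frac{4p\delta_0\sqrt\nu}{\rho b}\,\beta.$$
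One of the two terms on the right is at least half of the left side, which proves the lemma. ∎

### A.3 Proofs of Corollary 4.4 and Proposition 4.5

*Proof of Corollary 4.4.* By (2),
$$B_b(\nu)=\varepsilon\lambda\Big(1+\frac{\min\{r,\,b\log(e+r/b)\}}\nu\Big),$$
so (4) proves the first claim. For the second, Theorem 4.3(b) forces $\min\{b/\nu,\sqrt{r/\nu}\}\le CK$. ∎

*Proof of Proposition 4.5.* (a) Index the coordinates by the $k$-element subsets $S$ of $\mathcal H$, and set $g_i(S)=a\mathbf 1\{i\in S\}$. Any remaining coordinates are zero. Choose $a>0$ so that $\operatorname{tr}\Sigma=\zeta^2$.

The Gram matrix of the centered gradients is invariant under permutations of $\mathcal H$ and annihilates the all-ones vector. It therefore has $m-1$ equal nonzero eigenvalues, so $\|\Sigma\|=\zeta^2/(m-1)\le\lambda$.

If the attackers send zero, CWTM outputs zero. Each indexed coordinate has honest mean $ak/m$ and variance $a^2\frac km(1-\frac km)$. The squared error is thus $\zeta^2k/(m-k)\ge\varepsilon\zeta^2$.

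(b) This follows from (4) and $B_{k^\star}(1)\le5\Psi_1\le10\varepsilon\zeta^2(r^{-1/2}+\varepsilon)$.

(c) Suppose $R$ applies a scalar rule $R_j$ to coordinate $j$. Use the same one-direction attack in every coordinate. The expected update then equals that of the one-direction rule $\frac1\nu\sum_jR_j$. Theorem 4.3(b) with one direction gives $\beta(R)^2\ge c\Phi_1$.

For $\mathrm{CWTM}_b$, use $\mathcal I_0$ with $p=2b$ and $\rho$ from (5). In coordinate $j$, the attackers report a number beyond all honest values, on the side given by the sign of $\langle z_j,u_0\rangle$. This sign is independent of the honest reports.

When the sign is positive, the output is the sum of all but the $b$ smallest honest values, divided by $n-2b$. Split the $2b$ Gaussian values into pairs. The sum of the $b$ smallest honest values is at most the sum of the pairwise minima, which has mean $-b\rho/\sqrt\pi$. The output therefore has conditional mean at least $\varepsilon\rho/\sqrt\pi$. The negative sign is symmetric.

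So the bias along $u_0$ is at least $\sqrt2\,\varepsilon\rho/\pi$. Finally, $\varepsilon^2\rho^2\ge\varepsilon\lambda\min\{b,r\}/6$. ∎

### A.4 Proofs of Theorems 4.6 and 4.7

*Proof of Theorem 4.6.* Condition on the past, and write $\nabla=\nabla F_{\mathcal H}(w_t)$ and $Z=Z_t$. Apply Lemma A.2 conditionally on the mini-batches, with the realized trace and norm of $\Sigma$.

The quantity (2) has the form $\lambda\psi(\zeta^2/\lambda)$ with $\psi$ nonnegative, nondecreasing and concave. It is therefore nondecreasing and concave in $(\lambda,\zeta^2)$. Jensen's inequality and Fact 2 give, with $\mathcal E=C(B+L^2\mu^2d^2)$,
$$\mathbb E\|\xi\|^2\le\nu\mathcal E,\qquad\mathbb E\|Z\xi\|^2\le C(d+\nu)\nu\mathcal E.$$

The update direction is $Z(Z^\top\bar g+\xi)/\nu$. Its expected inner product with $\nabla$ is at least
$$\|\nabla\|^2-\|\nabla\|\sqrt{\mathcal E}\ge\tfrac34\|\nabla\|^2-\mathcal E.$$
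Moreover,
$$\mathbb E\|ZZ^\top\bar g\|^2=\nu(d+\nu+1)\,\mathbb E\|\bar g\|^2\le\nu(d+\nu+1)\big(\|\nabla\|^2+\sigma^2/m\big).$$
Smoothness and the bound on $\eta$ now yield
$$\mathbb EF_{\mathcal H}(w_{t+1})\le F_{\mathcal H}(w_t)-\frac\eta2\|\nabla\|^2+C\eta\mathcal E+\frac{L\eta^2(d+\nu+1)\sigma^2}{\nu m}.$$
Take total expectations, sum over $t$, and divide by $\eta T/2$. ∎

*Proof of Theorem 4.7.* By Theorem 4.3(b), some instance and attack have a bias vector $\theta$ with $\|\theta\|^2\ge c\Phi_\nu$, or a non-integrable update. Set
$$F_i(w)=\frac L2\|w\|^2+\langle g_i,w\rangle.$$
The gradient covariance is the same at every $w$, and the two-point estimates are exact.

In epoch $t$, the attackers use the chosen attack and add $LZ_t^\top w_t$ to their reports. Every report is then shifted by this vector, so the output of $R$ is too. If the update is non-integrable, then $\mathbb E\|w_t\|=\infty$ for $t\ge2$, and we are done. Otherwise, independence of $Z_t$ and $w_t$ gives
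$$\mathbb Ew_{t+1}=\mathbb Ew_t-\eta_t\big(L\,\mathbb Ew_t+\bar g+\theta\big).$$
Hence $\mathbb E\nabla F_{\mathcal H}(w_t)+\theta$ is multiplied by $1-\eta_tL$ in epoch $t$, and it tends to zero. By Jensen's inequality,
$$\liminf_{t\to\infty}\mathbb E\|\nabla F_{\mathcal H}(w_t)\|^2\ge\|\theta\|^2\ge c\Phi_\nu.\qquad∎$$
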